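# A Short Proof of Global Convergence for Coordinate Descent in Bayesian Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative coordinate descent with functional substitution (ICD/FS) computes maximum *a posteriori* (MAP) tomographic reconstructions using one-dimensional quadratic bounds on the negative Poisson log-likelihood. In this paper we give a self-contained proof of its global convergence, consisting of one inequality and one extremal choice of a limit point. We assume a convex, continuously differentiable negative log-prior, a nonempty bounded set of MAP estimates, positive background in the emission case, and infinitely many updates of each pixel. Every limit point is then a MAP estimate, and the iterates converge when that estimate is unique. The same argument covers parallel updates of pixels which the prior does not couple. For parallel emission updates the published safeguard must be modified, since a two-pixel example shows that it can converge to the wrong image.

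## 1 Introduction

Under a convex prior, MAP reconstruction from Poisson data is a convex problem on the nonnegative orthant. Many algorithms for it minimize a sequence of simpler upper bounds, among them expectation-maximization [1] and De Pierro's extension of it [2]. Iterative coordinate descent [3] instead treats one pixel at a time. The ICD/FS algorithm of Zheng, Saquib, Sauer and Bouman [4, 5] combines the two ideas. The main result of [5] is that it converges globally to the unique MAP estimate, in emission and transmission tomography, for smooth strictly convex priors and for generalized Gaussian priors with exponent $1<p\le 2$. An extension to parallel updates is also given there.

The proof in [5] checks the hypotheses of a theorem of Fessler and Hero [6]. That theorem uses a positive lower bound on curvature to show that the steps tend to zero, and its proof has to be reopened for priors which are not twice differentiable. Jacobson and Fessler [7] later generalized the analyses of Fessler and Hero and overcame an error in one of them.

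The shortest applicable proofs known to us are that of Razaviyayn, Hong and Luo [8, Theorem 2] and the classical argument of Zangwill [9]. The former needs substitutes which are continuous in the current image and have unique minimizers in all but at most one block. It then carries a limit point through a sweep, block by block. The latter needs closedness of the sweep map and strict descent away from the solution. The rate analysis in [10] assumes a Lipschitz gradient, which generalized Gaussian priors with $p<2$ lack.

Here we give a proof without these steps. It uses no lower bound on curvature, no uniqueness of updates, no continuity of the substitute or update map in the current image, and no proof that the steps vanish. We take a limit point at which as many pixels as possible satisfy their optimality conditions. If some pixel fails, waiting for the next update of such a pixel produces a limit point with a larger count. The argument needs neither strict convexity nor sweeps, so it suffices that each pixel be visited infinitely often.

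Several ingredients are borrowed. The chord and Jensen bounds, both proved again below, are those of [5]; the Jensen device is De Pierro's [2] and was also applied to groups of pixels in [11]. Our one-step inequality is of a type standard for surrogate methods [12]. Using convexity to pass optimality between limit points of equal cost goes back to work on exact cyclic minimization by Zadeh [13] and Grippo and Sciandrone [14], which is the closest in spirit to ours. Waiting for the first use of an unsatisfied index is familiar from free-steering and asynchronous relaxation [15, 16]. Our contribution is to combine these through the extremal choice.

One claim of [5] cannot be proved as it stands: convergence of the parallel emission algorithm with its original safeguard. Section 4.2 gives a counterexample and proves convergence with a modified safeguard.

## 2 The Tomographic Objective

Let $x\in\mathbb R^N_+$ be the image, $A$ the nonnegative projection matrix with rows $A_{i*}$, and $y_i\ge0$ the photon counts. A MAP estimate is a minimizer over $\mathbb R^N_+$ of

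$$\Phi(x)=F(x)+P(x),\qquad F(x)=\sum_{i=1}^M G_i(A_{i*}x),$$

where $P$ is the negative log-prior and

$$G_i(u)=u+r_i-y_i\log(u+r_i)\quad\text{(emission)},\qquad G_i(u)=y_Te^{-u}+y_iu\quad\text{(transmission)}.$$

The dosage $y_T$ is positive, and the logarithm is omitted when $y_i=0$. In both cases $G_i''$ is nonnegative and nonincreasing on the domain of $G_i$. Thus $G_i$ is convex and $G_i'$ is concave.

We assume the following throughout.

- **(A1)** $P$ is convex and continuously differentiable on $\mathbb R^N_+$, and $r_i>0$ in the emission case.
- **(A2)** The set of MAP estimates is nonempty and bounded.
- **(A3)** Every pixel is updated infinitely often.

These hold in the setting of the convergence theorem of [5], where the estimate is unique and pixels are visited in sweeps. The Appendix discusses the priors used there.

The level sets of $\Phi$ are bounded. To see this, take an open ball of radius $R$ about a minimizer $\hat x$ which contains all minimizers. By compactness, $\Phi\ge\Phi(\hat x)+\delta$ on the feasible part of its boundary, for some $\delta>0$. Convexity then gives $\Phi(x)\ge\Phi(\hat x)+\delta\|x-\hat x\|/R$ outside the ball.

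Call pixel $j$ *settled* at an image $z$ if it satisfies its Kuhn-Tucker condition

$$\partial_j\Phi(z)\,(t-z_j)\ge0\qquad\text{for all }t\ge0 .$$

For a set $J$ of pixels, let $Z=\{x\ge0: x_k=z_k\text{ for all }k\notin J\}$. Then

$$z\text{ minimizes }\Phi\text{ over }Z\iff\text{every pixel of }J\text{ is settled at }z. \tag{1}$$

The forward implication follows by differentiating along each coordinate. The converse follows from the tangent inequality $\Phi(x)\ge\Phi(z)+\sum_{j\in J}\partial_j\Phi(z)(x_j-z_j)$ for $x\in Z$.

## 3 Convergent Coordinate Descent by FS

### 3.1 The ICD/FS Update

Write $\Phi_j(t;x)$ for the value of $\Phi$ when the $j$th entry of $x$ is replaced by $t$. Define $F_j(t)$ and $P_j(t)$ in the same way at the current image $x^n$, and let $f_j=F_j'$. An update of pixel $j$ computes

$$\theta_1=f_j(x_j^n),\qquad \theta_2=\begin{cases}\dfrac{f_j(x_j^n)-f_j(0)}{x_j^n}&x_j^n>0,\\[2mm] f_j'(0)&x_j^n=0,\end{cases}$$

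and forms the substitutes

$$\breve F_j(t)=\theta_1(t-x_j^n)+\tfrac12\theta_2(t-x_j^n)^2,\qquad \breve\Phi_j(t)=\breve F_j(t)+P_j(t)-P_j(x_j^n). \tag{2}$$

The new value $x_j^{n+1}$ is any minimizer of $\breve\Phi_j$ over $t\ge0$. The other pixels are unchanged. We write $S_n$ for the nonempty set of pixels updated at step $n$, so that here $S_n=\{j\}$.

### 3.2 A One-Step Inequality

The function $f_j$ is concave, and $\breve F_j'$ is its secant line through $0$ and $x_j^n$, or its tangent if these points coincide. Hence $\breve F_j'\le f_j$ on $[0,x_j^n]$ and $\breve F_j'\ge f_j$ to the right of $x_j^n$. Integration from $x_j^n$ to any $t\ge0$ gives the first inequality in

$$F_j(t)-F_j(x_j^n)\;\le\;\breve F_j(t)\;\le\;F_j(t)-F_j(x_j^n)+\tfrac L2(t-x_j^n)^2. \tag{3}$$

The second holds for any $L\ge\theta_2$, because $F_j$ lies above its tangent at $x_j^n$. Since $\theta_2$ is a value of $f_j'$ on $\mathbb R_+$, we may take $L=\max_j\sum_iA_{ij}^2G_i''(0)$.

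The first inequality and the bounded level sets show that $\breve\Phi_j$ attains its minimum. The two inequalities together give

$$\Phi(x^{n+1})-\Phi(x^n)\le\breve\Phi_j(x_j^{n+1})\le\breve\Phi_j(t)\le\Phi_j(t;x^n)-\Phi(x^n)+\tfrac L2(t-x_j^n)^2. \tag{4}$$

This proves the following.

**Lemma.** *There is a constant $L$ such that, for all $n$, all $j\in S_n$ and all $t\ge0$,*

$$\Phi(x^{n+1})\le\Phi_j(t;x^n)+\tfrac L2(t-x_j^n)^2. \tag{5}$$

### 3.3 Global Convergence

Taking $t=x_j^n$ in (5) shows that $\Phi(x^n)$ is nonincreasing. The iterates are therefore bounded, and all their limit points have the same cost $\Phi^*=\lim\Phi(x^n)$.

Choose a limit point $z$ with the largest number of settled pixels. Let $J$ be the set of these pixels, and suppose that it omits some pixel. Take $x^{n_k}\to z$, and let $m_k\ge n_k$ be the first step at which a pixel outside $J$ is updated; it exists by (A3). Passing to a subsequence, we may assume that $x^{m_k}$ tends to a limit point $w$ and that one pixel $j\notin J$ belongs to every $S_{m_k}$.

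*Every pixel of $J$ is settled at $w$.* The images $x^{n_k}$ and $x^{m_k}$ agree outside $J$, so $w$ lies in the set $Z$ of (1). Since $z$ minimizes $\Phi$ over $Z$ and $\Phi(w)=\Phi(z)$, so does $w$. Now apply (1) at $w$.

*Pixel $j$ is also settled at $w$.* Letting $k\to\infty$ in (5) with $n=m_k$ gives

$$\Phi(w)\le\Phi_j(t;w)+\tfrac L2(t-w_j)^2\qquad\text{for all }t\ge0 .$$

The right side is therefore smallest at $t=w_j$, where its derivative is $\partial_j\Phi(w)$.

Thus $w$ has more settled pixels than $z$, a contradiction. Every pixel is settled at $z$, and (1) gives $\Phi^*=\min\Phi$. Since a bounded sequence with only one limit point converges, we have proved the main theorem.

**Theorem 1.** *Assume (A1)–(A3). For emission or transmission data and any initial image $x^0\ge0$, the costs of the sequential ICD/FS iterates decrease to $\min\Phi$. The iterates are bounded, and each of their limit points is a MAP estimate. If the MAP estimate is unique, the iterates converge to it.*

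## 4 Parallel Pixel Updates

The argument of Section 3.3 applies to sets $S_n$ of any size, so it remains only to establish (5) for parallel updates.

### 4.1 The One-Step Inequality in Parallel

As in [5, Section 4.1], the pixels of $S=S_n$ must be *uncoupled by the prior*. This means that

$$P(x)-P(x^n)=\sum_{j\in S}\big[P_j(x_j)-P_j(x_j^n)\big]$$

whenever $x\ge0$ agrees with $x^n$ outside $S$. For a Markov random field it holds when $S$ contains no two neighbors. Define

$$W_i=\sum_{j\in S}A_{ij},\qquad u_{ij}(t)=A_{i*}x^n+W_i(t-x_j^n),\qquad f_j^S(t)=\sum_{i:A_{ij}>0}A_{ij}\,G_i'(u_{ij}(t)).$$

The function $f_j^S$ is nondecreasing and concave, and $f_j^S(x_j^n)=\theta_1$. Every $j\in S$ is updated from $x^n$ by minimizing $\breve\Phi_j$ in (2) over $t\ge0$. Now, however, $\theta_2$ is the slope of the chord of $f_j^S$ over $[a_j,x_j^n]$, or its derivative if the endpoints coincide. The *anchor* $a_j\in[0,x_j^n]$ must lie in the domain of $f_j^S$, and its default value is $0$.

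Let $x$ agree with $x^n$ outside $S$, with $x_j\ge a_j$ for $j\in S$. Rays with $W_i=0$ are unaffected. For every other ray, $A_{i*}x$ is the mean of the $u_{ij}(x_j)$ with weights $A_{ij}/W_i$. Jensen's inequality and then the chord argument of Section 3.2 give

$$F(x)-F(x^n)\le\sum_{j\in S}\sum_{i:A_{ij}>0}\frac{A_{ij}}{W_i}\big[G_i(u_{ij}(x_j))-G_i(A_{i*}x^n)\big]=\sum_{j\in S}\int_{x_j^n}^{x_j}f_j^S(t)\,dt\le\sum_{j\in S}\breve F_j(x_j).$$

Moving one pixel alone shows, as before, that each $\breve\Phi_j$ attains its minimum. That minimum is at most $\breve\Phi_j(x_j^n)=0$. Provided $x_k^{n+1}\ge a_k$ for all $k\in S$, it follows that

$$\Phi(x^{n+1})-\Phi(x^n)\le\sum_{k\in S}\breve\Phi_k(x_k^{n+1})\le\breve\Phi_j(x_j^{n+1})\le0\qquad(j\in S). \tag{6}$$

This keeps the iterates in a bounded level set and supplies the first inequality of (4). The rest of (4) needs only a uniform upper bound on $\theta_2$, and concavity gives

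$$\theta_2\le (f_j^S)'(a_j)=\sum_{i:A_{ij}>0}A_{ij}W_i\,G_i''(u_{ij}(a_j)). \tag{7}$$

In transmission we take $a_j=0$, so the proviso is automatic. The right side of (7) is bounded because the iterates are bounded and $G_i''$ is continuous on $\mathbb R$. Hence (5) holds.

### 4.2 The Safeguard for Emission Data

In the emission case, put $p_i^n=A_{i*}x^n+r_i$. The function $f_j^S$ is defined only to the right of its pole

$$\Xi_j=x_j^n-\min_{i:A_{ij}y_i>0}\frac{p_i^n}{W_i}. \tag{8}$$

If no ray has $A_{ij}y_i>0$, then $f_j^S$ is constant and we take $a_j=0$, with $\theta_2=0$.

The rule in [5] keeps $a_j=0$ whenever $\Xi_j<0$, and otherwise searches for an anchor by halving the distance to the pole. This allows $\theta_2$ to grow without bound as $\Xi_j$ approaches zero from below, which can stall the iteration.

*Example.* Take one ray and two pixels, with $A=(1\;\;1)$, $y_1=r_1=1$, $S=\{1,2\}$ and

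$$P(x)=\tfrac12(x_1-2)^2+\tfrac12x_2^2 .$$

This prior is strictly convex and does not couple the pixels. At $x=(s,0)$,

$$\partial_1\Phi=\frac{s^2-2}{1+s},\qquad\partial_2\Phi=\frac{s}{1+s}\ge0,$$

so the MAP estimate is $(\sqrt2,0)$. For $0\le s<1$ both poles are negative, and the rule of [5] uses zero anchors. The second pixel stays at zero. The first has $\theta_2=2/(1-s^2)$ and moves to $s'=s-\partial_1\Phi/(1+\theta_2)$, which simplifies to

$$1-s'=\frac{1-s}{3-s^2}.$$

Thus $s<s'<1$, and the iterates converge to $(1,0)$, which is not the MAP estimate.

*Modified safeguard.* We start the halving earlier and include the prior in its test. For $k=1,2,\dots$ try

$$a=\max\{0,\;\Xi_j+2^{-k}(x_j^n-\Xi_j)\}, \tag{9}$$

and let $a_j$ be the first trial for which $a=0$ or $f_j^S(a)+P_j'(a)<0$. In the latter case the convex function $\breve\Phi_j$ has negative derivative at $a_j$. In either case $x_j^{n+1}\ge a_j$, as (6) requires.

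Suppose that $x^n$ lies in the initial level set. If trial $k$ has $a>0$, a ray $i$ attaining the minimum in (8) has $u_{ij}(a)+r_i=2^{-k}p_i^n$. Therefore

$$f_j^S(a)+P_j'(a)\le\sum_lA_{lj}+P_j'(a)-2^k\frac{A_{ij}y_i}{p_i^n}.$$

Both $p_i^n$ and $P_j'(a)$ are uniformly bounded, since $x^n$ is bounded and $0\le a\le x_j^n$. The search thus ends within $K$ trials, for some $K$ independent of $n$, $S$ and $j$. By (6), $x^{n+1}$ again lies in the initial level set.

Finally, (8) and (9) give $u_{ij}(a_j)+r_i\ge2^{-K}p_i^n\ge2^{-K}r_i$ for every ray with $A_{ij}y_i>0$. Hence $G_i''(u_{ij}(a_j))\le4^Ky_i/r_i^2$ in (7), so $\theta_2$ is bounded and (5) holds. Section 3.3 now yields the following.

**Theorem 2.** *Assume (A1)–(A3), and let the pixels of each $S_n$ be uncoupled by the prior. The conclusions of Theorem 1 hold for parallel ICD/FS in transmission with zero anchors, and in emission with the modified safeguard (9). They also hold for any run with other anchors, including those of [5], in which $x_j^{n+1}\ge a_j$ at every update and the curvatures $\theta_2$ remain bounded.*

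## 5 Conclusion

Under (A1)–(A3), global convergence of ICD/FS follows from inequality (5) and the choice of a limit point with the most settled pixels. Raster scans, random permutations and schedules with unbounded gaps between visits are treated alike, and second derivatives of the prior never enter. The only curvature estimate required is an upper bound. It is automatic for sequential updates and for parallel transmission updates, while parallel emission updates need a safeguard such as (9) to guarantee it.

## 6 Appendix: The Assumptions under Strictly Convex and GGMRF Priors

If $P$ is strictly convex, there is at most one MAP estimate, so (A2) says only that it exists. Since $F$ is bounded below, existence holds whenever $P(x)\to\infty$ as $\|x\|\to\infty$.

The generalized Gaussian Markov random field (GGMRF) [17] has

$$P(x)=\sum_{j,k}\frac{b_{jk}}{p\sigma^p}|x_j-x_k|^p,\qquad b_{jk}\ge0,\quad\sigma>0.$$

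For $p>1$ this is convex and continuously differentiable. Suppose that the graph of pairs with $b_{jk}>0$ is connected, and that some ray $i$ has $y_i>0$ and $A_{i*}\ne0$.

Every term of $\Phi$ is bounded below on $\mathbb R^N_+$, so every term is bounded above on a level set. This bounds $A_{i*}x$, and hence one pixel, together with all differences between neighbors. By connectedness the level sets are bounded, and a MAP estimate exists.

If $x$ and $x'$ are both MAP estimates, then $\Phi$ is constant on the segment between them, so each of its convex terms is affine there. Strict convexity of $|\cdot|^p$ forces $x-x'$ to be a constant image, and strict convexity of $G_i$ forces $A_{i*}(x-x')=0$. Hence $x=x'$, and Theorems 1 and 2 give convergence of the whole sequence.

## References

[1] L. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Medical Imaging*, vol. 1, no. 2, pp. 113–122, 1982.

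[2] A. R. De Pierro, "A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography," *IEEE Trans. Medical Imaging*, vol. 14, no. 1, pp. 132–137, 1995.

[3] C. A. Bouman and K. Sauer, "A unified approach to statistical tomography using coordinate descent optimization," *IEEE Trans. Image Processing*, vol. 5, no. 3, pp. 480–492, 1996.

[4] S. Saquib, J. Zheng, C. A. Bouman, and K. D. Sauer, "Provably convergent coordinate descent in statistical tomographic reconstruction," *Proc. IEEE Int'l Conf. Image Processing*, 1996.

[5] J. Zheng, S. S. Saquib, K. Sauer, and C. A. Bouman, "Parallelizable Bayesian tomography algorithms with rapid, guaranteed convergence," *IEEE Trans. Image Processing*, vol. 9, no. 10, pp. 1745–1759, 2000. Section numbers and algorithm details refer to the manuscript of March 8, 2000.

[6] J. Fessler and A. Hero, "Penalized maximum-likelihood image reconstruction using space-alternating generalized EM algorithms," *IEEE Trans. Image Processing*, vol. 4, no. 10, pp. 1417–1429, 1995.

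[7] M. W. Jacobson and J. A. Fessler, "An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms," *IEEE Trans. Image Processing*, vol. 16, no. 10, pp. 2411–2422, 2007.

[8] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optimization*, vol. 23, no. 2, pp. 1126–1153, 2013; arXiv:1209.2385.

[9] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

[10] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," *Mathematical Programming*, vol. 163, pp. 85–114, 2017; arXiv:1310.6957.

[11] J. Fessler, E. Ficaro, N. Clinthorne, and K. Lange, "Grouped-coordinate ascent algorithms for penalized-likelihood transmission image reconstruction," *IEEE Trans. Medical Imaging*, vol. 16, no. 2, pp. 166–175, 1997.

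[12] J. Mairal, "Optimization with first-order surrogate functions," *Proc. Int'l Conf. Machine Learning*, 2013.

[13] N. Zadeh, "A note on the cyclic coordinate ascent method," *Management Science*, vol. 16, no. 9, pp. 642–644, 1970.

[14] L. Grippo and M. Sciandrone, "On the convergence of the block nonlinear Gauss-Seidel method under convex constraints," *Operations Research Letters*, vol. 26, pp. 127–136, 2000.

[15] L. Elsner, I. Koltracht, and M. Neumann, "Convergence of sequential and asynchronous nonlinear paracontractions," *Numerische Mathematik*, vol. 62, pp. 305–319, 1992.

[16] K. C. Kiwiel, "Free-steering relaxation methods for problems with strictly convex costs and linear constraints," *Mathematics of Operations Research*, vol. 22, no. 2, pp. 326–349, 1997.

[17] C. A. Bouman and K. Sauer, "A generalized Gaussian image model for edge-preserving MAP estimation," *IEEE Trans. Image Processing*, vol. 2, no. 3, pp. 296–310, 1993.
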